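# Cone Monotonicity Associated with Proper Cones: A Löwner Theorem for the Projection Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract** The metric projection onto a proper cone $K\subset\mathbb R^n$, together with a vector $e$ interior to $K$ and $K^*$, turns every locally Lipschitz scalar function $f$ into a vector-valued function $f^K$. This calculus contains the Löwner operators of symmetric cones and the circular cone functions. For every pair $(K,e)$ we determine all such $f$ for which $f^K$ preserves the cone order. A non-affine one exists if and only if $K$ or $K^*$ is an orthogonal product of symmetric cones, circular cones of half-aperture above $45^\circ$, and simplicial cones with pairwise non-acute generators. Here $e$ must be the Jordan identity on the first kind of factor and axial on the second. The admissible functions are the matrix monotone functions of an explicit order, restricted to the concave or to the convex ones when $K$ is not symmetric.

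**Keywords** Proper cone · Circular cone · Symmetric cone · Cone monotonicity · Löwner operator

**Mathematics Subject Classification (2020)** 26A48 · 47H07 · 17C50 · 52A20 · 90C25

## 1 Introduction

A proper cone $K\subset\mathbb R^n$ is a pointed closed convex cone with nonempty interior. We write $K^*$ for its dual, $\Pi_K$ for the metric projection, and $x\succeq_K y$ when $x-y\in K$. Two families of proper cones carry a well-known functional calculus. If $K$ is symmetric, that is, homogeneous and self-dual for the given inner product, the Jordan spectral theorem [3] gives the Löwner operator
$$x=\sum_i\lambda_iu_i\ \longmapsto\ \sum_i f(\lambda_i)u_i. \tag{1}$$
For the circular cone $\mathcal L_\theta=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}: \|x_2\|\le x_1\tan\theta\}$, Zhou and Chen [18, 19] use the same formula with
$$\lambda_1=x_1+\|x_2\|\tan\theta,\quad \lambda_2=x_1-\|x_2\|\cot\theta,\quad u_1=\Big(\cos^2\theta,\ \sin\theta\cos\theta\frac{x_2}{\|x_2\|}\Big),\quad u_2=(1,0)-u_1 .$$

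In both settings the functions $1$, $t$ and $(t-s)_+$ are sent to $e=\sum u_i$, $x$ and $\Pi_K(x-se)$. These rules make sense for every proper cone. Call a vector $e\in\operatorname{int}K\cap\operatorname{int}K^*$ a *unit*; one exists by the separation theorem. Put
$$\lambda_{\min}(x):=\max\{t: x-te\in K\},\qquad \lambda_{\max}(x):=\min\{t: te-x\in K^*\}.$$
For an open interval $J$, the set $S:=\{x:\lambda_{\min}(x),\lambda_{\max}(x)\in J\}$ is open and convex. For locally Lipschitz $f:J\to\mathbb R$ and $x\in S$, define
$$f^K(x):=f(t_0)e-\int_{t_0}^{t_1}f'(t)\,\frac{d}{dt}\Pi_K(x-te)\,dt . \tag{2}$$
Here $[\lambda_{\min}(x),\lambda_{\max}(x)]\subset[t_0,t_1]\subset J$, and the choice of $t_0,t_1$ is immaterial. For $f\in C^2$ this reads
$$f^K(x)=f(t_0)e+f'(t_0)(x-t_0e)+\int_{t_0}^{t_1}f''(t)\,\Pi_K(x-te)\,dt, \tag{3}$$
which is what the three rules and Taylor's formula require. By Lemma 2.1 below, (2) agrees with (1) in both settings. The construction has precedents in Chen–Mangasarian smoothing [2], in Zarantonello's conical spectral theory [17], and in the nonlinear spectral decompositions studied in [1].

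The question is when $f^K$ preserves the order. Löwner [7] answered it for matrices and Korányi [6] for symmetric cones; see also [10] for second-order cones. Isac and Németh [4] answered it for all proper cones and the single function $t_+$. For circular cones, Zhou and Chen [19] gave a sufficient condition in which the angle decides between convexity and concavity, and they asked for a characterization. They also pointed to the lack of a common framework for non-symmetric cones, which have been treated one family at a time [8]. The order-theoretic characterizations of symmetric cones in [12, 16] require a bijection that reverses the order in both directions, so they do not settle this question.

We answer it for all pairs $(K,e)$. Call a pair *standard* if it is an orthogonal product of pairs of the following types.

| Type | Cone | Unit | Order |
|---|---|---|---|
| I | irreducible symmetric cone | Jordan identity | its rank |
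| II | $\mathcal L_\theta$ with $\theta>45^\circ$, dimension $\ge3$ | on the axis | 2 |
| III | simplicial, with generators satisfying $\langle d_i,d_j\rangle\le0$ for $i\ne j$, not all zero | any | 1 |

Our main result (Theorems 4.1 and 4.2) is that *$f^K$ preserves the order for some non-affine locally Lipschitz $f$ if and only if $(K,e)$ or $(K^*,e)$ is standard*. For a standard pair, the admissible functions are those that are matrix monotone of the largest order among the factors and, if type II or III occurs, concave. No regularity of the cone and no spectral theorem is assumed. In particular, circular cones are the only orthogonally irreducible cones, neither symmetric nor polyhedral, for which this calculus has a nontrivial Löwner theory.

We close the section with notation and conventions. All scalar functions are locally Lipschitz, and $\Pi:=\Pi_K$. We say that

(a) $f$ is *$K$-monotone* on $J$ if $x\succeq_Ky$ implies $f^K(x)\succeq_Kf^K(y)$ for $x,y\in S$;

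(b) $f^K$ is *monotone* if $\langle f^K(x)-f^K(y),x-y\rangle\ge0$ for $x,y\in S$.

A pair $(a,b)\in K\times K^*$ is *complementary* if $a\perp b$. By Moreau's theorem this means $a=\Pi(a-b)$ and $b=\Pi_{K^*}(b-a)$. With $\check f(t):=-f(-t)$ and $\varepsilon>0$, (2) gives
$$f^K(se)=f(s)e,\qquad f^K(se+\varepsilon x)=[f(s+\varepsilon\,\cdot)]^K(x),\qquad \check f^{K^*}(x)=-f^K(-x). \tag{4}$$
On an orthogonal product, $f^K$ acts factor by factor. For a mollifier $\phi$ we have $(f*\phi)^K(x)=\int\phi(s)f^K(x-se)\,ds$, and by (2) this tends to $f^K(x)$ as $\phi$ concentrates. Hence $f$ is $K$-monotone if and only if its mollifications are. For smooth $f$, (3) and $\Pi=\nabla\frac12\|\Pi\|^2$ show that $f^K$ is a locally Lipschitz gradient, so its Jacobian is symmetric wherever it exists.

## 2 Spectral Factorization and Monotonicity of $f^K$

In this section we decide when (2) has the form (1). Put $p^c:=e-p$, and call $p$ an *idempotent* if $(p,p^c)$ is complementary. The set $\mathcal P$ of idempotents is compact, and
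$$\|p-q\|^2=\langle p,q^c\rangle+\langle q,p^c\rangle\qquad(p,q\in\mathcal P). \tag{5}$$
Write $p\le q$ if $\langle p,q^c\rangle=0$. A *chain* is a list $0=p_0,\dots,p_m=e$ of distinct idempotents with $p_i\le p_j$ for $i\le j$. Its *increments* $u_i:=p_i-p_{i-1}$ are pairwise orthogonal, so $\langle e,u_i\rangle=\|u_i\|^2$. A *spectral factorization* of $x$ is an expression $x=\sum\lambda_iu_i$ along a chain with $\lambda_1>\dots>\lambda_m$. Finally, let $\tau(x):=\langle e,\Pi(x)\rangle$.

**Lemma 2.1** *If $x=\sum\lambda_iu_i$ is a spectral factorization, then it is unique, $\lambda_1=\lambda_{\max}(x)$, $\lambda_m=\lambda_{\min}(x)$, and*
$$\Pi(x-te)=\sum(\lambda_i-t)_+u_i,\qquad f^K(x)=\sum f(\lambda_i)u_i. \tag{6}$$
*Moreover $\tau(x)=\max_{p\in\mathcal P}\langle p,x\rangle$, and the maximum is attained at $\sum_{\lambda_i>0}u_i$.*

*Proof* By summation by parts, $\sum(\lambda_i-t)_+u_i$ is a nonnegative combination of the $p_j$, and $\sum(t-\lambda_i)_+u_i$ is one of the $p_j^c$. The two vectors are orthogonal, which gives (6). The $\lambda_i$ and $u_i$ are the break points and derivative jumps of $t\mapsto\Pi(x-te)$, so they are unique. For $p\in\mathcal P$ we have $\langle p,x\rangle\le\langle p,\Pi (x)\rangle\le\tau(x)$, with equality for the stated idempotent. □

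For a face $F$ of $K$, let $p_F$ be the orthogonal projection of $e$ onto $\operatorname{span}F$.

**Lemma 2.2** *Suppose that*
$$\Pi(x-te)\in F\quad\text{for every face }F,\ x\in F,\ t\ge0. \tag{7}$$
*Then each $p_F$ is an idempotent lying in $F$, and every vector has a spectral factorization.*

*Proof* For $x\in\operatorname{ri}F$ and small $t>0$, (7) gives $\Pi(x-te)=\Pi_F(x-te)=x-tp_F$. Hence $e-p_F\in K^*$.

Within its span, $F$ is the intersection of its tangent half-spaces [11, Theorem 18.8]. These are the sets $\{\langle\nu,\cdot\rangle\ge0\}$, where $\nu$ is the only inner unit normal at some relative boundary point $y$. Let $G$ be the face with $y\in\operatorname{ri}G$. The vector $p_F-p_G$ is the projection of $e-p_G\in K^*\cap y^\perp$ onto $\operatorname{span}F$, so it equals $\beta\nu$ with $\beta\ge0$. Since $\nu\perp G$, we get $\langle\nu,p_F\rangle=\beta\ge0$. Thus $p_F\in F$. Also $p_F\ne0$ for $F\neq\{0\}$, because $e\in\operatorname{int}K^*$.

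Given $x$, the vector $x-\lambda_{\min}(x)e$ lies in the relative interior of a proper face $F$. If it is nonzero, subtract the largest multiple of $p_F$ that keeps it in $F$, and repeat in the smaller face so reached. This writes $x-\lambda_{\min}(x)e$ as a positive combination of idempotents of nested faces. Since $G\subset F$ implies $p_G\le p_F$, we obtain a spectral factorization. □

The next result identifies the cones to which the monotonicity theorems of [5] and [19, Theorem 3.3(a)] extend.

**Theorem 2.1** *The following statements are equivalent.*

(a) *$f^K$ is monotone for every nondecreasing $f$;*
(b) *$\tau$ is convex;*
(c) *condition (7) holds;*
(d) *every vector has a spectral factorization.*

*Proof* "(a) ⇒ (b)" Taking $f(t)=(t+\varepsilon)_+-t_+$ shows that $\|\Pi(x+\varepsilon e)\|^2-\|\Pi(x)\|^2$ is convex. Divide by $2\varepsilon$ and let $\varepsilon\downarrow0$.

"(b) ⇒ (c)" The function $\tau$ is sublinear and vanishes on $-K^*$, so its subgradients lie in $K$. Hence $\nabla\Pi(x)e=\nabla\tau(x)\in K$ almost everywhere. By integration and continuity, $\Pi(x)-\Pi(x-te)\in K$ for all $x$ and $t\ge0$. For $x\in F$ this gives $x\succeq_K\Pi(x-te)\succeq_K0$, and (7) follows.

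"(c) ⇒ (d)" This is Lemma 2.2.

"(d) ⇒ (a)" The idempotent $p_x(t):=\sum_{\lambda_i>t}u_i$ maximizes $\langle\cdot,x-te\rangle$ over $\mathcal P$. Therefore $\langle p_x(t)-p_y(t),x-y\rangle\ge0$. Integrate against $f'(t)\ge0$ and use (2). □

## 3 Wide Cones

We now classify the cones that admit a non-convex $K$-monotone function. Let $Q:=(t^2/2)^K$. We call $K$ *wide*, for the given unit, if
$$\langle Q(x+a)-Q(x),b\rangle\le0\quad\text{for all }x\text{ and all complementary }(a,b). \tag{8}$$
Equivalently, $\langle\nabla Q(x)a,b\rangle\le0$ wherever the Jacobian exists. By (4) and the symmetry of $\nabla Q$, the cone $K^*$ is wide exactly when the opposite inequality holds.

**Lemma 3.1** (a) *$f$ is $K$-monotone on $J$ if and only if $\check f$ is $K^*$-monotone on $-J$.*

(b) *If some $K$-monotone function is not convex, then $K$ is wide. If one is not concave, then $K^*$ is wide.*

*Proof* We may take $f$ smooth. Then $K$-monotonicity means that $\nabla f^K$ preserves $K$ almost everywhere. A symmetric matrix preserves $K$ if and only if it preserves $K^*$, so (a) follows from (4); compare [9, Theorem 3].

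For (b), let $f''(s)<0$. By (3) and (4),
$$f^K(se+\varepsilon x)=f(s)e+\varepsilon f'(s)x+\varepsilon^2f''(s)Q(x)+o(\varepsilon^2).$$
Subtract this from the same formula at $x+a$ and pair with $b$. The first-order term vanishes, and (8) follows. The second assertion follows from (a). □

We shall use Volkmann's comparison theorem [15]. It states that if $H$ is locally Lipschitz and $\langle H(x+a)-H(x),b\rangle\ge0$ for all $x$ and all complementary $(a,b)$, then the forward flow of $\dot x=H(x)$ preserves $\succeq_K$.

*For the rest of this section, $K$ is wide.*

**Lemma 3.2** *Condition (7) holds, so every vector has a spectral factorization. Moreover, the map*
$$x^{-1}:=\sum\lambda_i^{-1}u_i=\int_0^\infty2t^{-3}\,\Pi_{K^*}(te-x)\,dt \tag{9}$$
*reverses $\succeq_K$ on $\operatorname{int}K$.*

*Proof* The flow $\Phi_s$ of $-Q$ preserves the order and fixes $0$. For $x\in K$ we have $Q(x)=\int_0^\infty\Pi(x-te)\,dt\in K$. Hence $x\succeq_K\Phi_s(x)\succeq_K0$ for all $s\ge0$. If $x$ lies in a face $F$, then so does $x-\Phi_s(x)$, and therefore so does $Q(x)$. The integrand is continuous and $K$-valued, so it lies in $F$ as well. This is (7).

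By (6), $\Phi_{2s}(x)=\sum\lambda_i(1+s\lambda_i)^{-1}u_i$. Thus $x^{-1}=\lim_{s\to\infty}\big(se-s^2\Phi_{2s}(x)\big)$ is order reversing. The integral formula also follows from (6). □

Fix $\delta>0$ such that the closed ball of radius $\delta$ about $e$ lies in $K^*$. Then $\langle e,a\rangle\ge\delta\|a\|$ on $K$. For $p\in\mathcal P$ put
$$F_p:=K\cap(p^c)^\perp,\quad G_p:=K^*\cap p^\perp,\quad V_1(p):=\operatorname{span}F_p,\quad V_0(p):=\operatorname{span}G_p,$$
and $N(p):=V_1(p)+V_0(p)$. The increments of any chain through $p$ lie in $N(p)$.

**Lemma 3.3** *Let $p,q\in\mathcal P$.*

(a) *The orthogonal projector $P$ onto $V_0(p)$ preserves $K$ and $K^*$.*

(b) *If $p\le q$ and $p\ne q$, then $q-p\in K$ and $\|q-p\|\ge\delta$. Moreover $K^*\subset K$.*

(c) *Let $\|z\|\le\delta$. Then $p+z\in F_p$ if $z\in V_1(p)$, and $p^c+z\in G_p$ if $z\in V_0(p)$. In particular $V_1(p)\perp V_0(p)$.*

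(d) *For $z\in N(p)$,*
$$|\langle z,q-p\rangle|\le\delta^{-1}\|z\|\,\|q-p\|^2. \tag{10}$$

*Proof* (a) The vector $\Pi_{K^*}(z-Mp)$, $M>0$, minimizes $\frac12\|b-z\|^2+M\langle p,b\rangle$ over $b\in K^*$. It has norm at most $\|z\|$ and tends to $\Pi_{G_p}(z)$ as $M\to\infty$. By (9) and dominated convergence,
$$\iota(x):=\lim_{M\to\infty}(x+Mp)^{-1}=\int_0^\infty2t^{-3}\,\Pi_{G_p}(te-x)\,dt,$$
and $\iota$ is order reversing on $\operatorname{int}K$.

Note that $Pe=p^c$. Let $z$ be small with $Pz\in G_p$. For $t\ge1$ we have $\Pi_{G_p}((t-1)e+z)=(t-1)p^c+Pz$. For $t<1$ this projection vanishes unless $1-t=O(\|z\|)$, and then it is $O(\|z\|)$. Hence
$$\iota(e-z)=p^c+Pz+O(\|z\|^2).$$
Given $a\in K$, choose $b\in G_p$ with $b+Pa\in G_p$. Comparing $z=\varepsilon(b+a)$ with $z=\varepsilon b$ gives $\varepsilon Pa+O(\varepsilon^2)\in K$. Thus $PK\subset K$, and $PK^*\subset K^*$ by symmetry of $P$.

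(b) The vector $u=q-p=p^c-q^c$ lies in $V_0(p)$, so $u=Pq\in K$. Then $\|u\|^2=\langle e,u\rangle\ge\delta\|u\|$. If $b\in K^*$, the spectral values of $-b$ are nonpositive, so $b$ is a nonnegative combination of increments and lies in $K$.

(c) For $z\in V_0(p)$ we have $p^c+z=P(e+z)\in G_p$. For the other assertion, assume $p\neq0$ and write $x\in\operatorname{ri}F_p$ as $\sum_{i\le j}\lambda_iu_i$ with $\lambda_j>0$. Then $p_j\in F_p$. Also $p_j^c\in K^*$ is orthogonal to $x$, hence to $F_p$. So $p_j$ and $p$ both equal the projection of $e$ onto $V_1(p)$. By (b), $\lambda_1p-x\in K$, whence $p\in\operatorname{ri}F_p$.

Now let $z\in V_1(p)$ and apply this to $x=z+Mp$ with $M$ large. We get $z=\sum_{i\le j}\mu_iu_i$ with $\sum_{i\le j}u_i=p$, and $|\mu_i|\le\|z\|/\delta\le1$. Thus $p+z\in F_p$ by (b). Elements of $G_p$ vanish at $p\in\operatorname{ri}F_p$, hence on $F_p$.

(d) Split $z=z_1+z_0$ along $V_1(p)\oplus V_0(p)$. By (c),
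$$|\langle z_1,q-p\rangle|=|\langle z_1,q^c\rangle|\le\delta^{-1}\|z\|\langle p,q^c\rangle,\qquad |\langle z_0,q-p\rangle|=|\langle z_0,q\rangle|\le\delta^{-1}\|z\|\langle q,p^c\rangle .$$
Add these and use (5). □

We record some consequences. By (c), $p\le q$ is equivalent to $F_p\subset F_q$ and to $G_q\subset G_p$, so $\le$ is a closed partial order. The map $F\mapsto p_F$ is a bijection from faces to idempotents, with $p_F\in\operatorname{ri}F$. Part (c) also gives
$$p_k\to p,\quad z_k\in N(p_k),\quad z_k\to z\quad\Longrightarrow\quad z\in N(p). \tag{11}$$
By (b), increments cannot vanish in a limit. Together with the uniqueness in Lemma 2.1, this yields a compactness property.

**(C)** Every sequence of chains has a subsequence converging term by term to a chain. If they contain the chains of points $x_k\to x$, the limit contains the chain of $x$.

Write $p\lessdot q$ if $p<q$ and no idempotent lies strictly between them. Circular cones first appear in the next lemma.

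**Lemma 3.4** *Let $p\lessdot c\lessdot q$, $u=q-p$ and $R=V_0(p)\cap V_1(q)$, and let $\Sigma$ be the unit sphere of $R\cap u^\perp$. For every $z\in\Sigma$ there is an idempotent*
$$c(z)=p+\gamma u+\sqrt{\gamma(1-\gamma)}\,\|u\|\,z,\qquad 0<\gamma=\gamma(z)<1, \tag{12}$$
*with $p\lessdot c(z)\lessdot q$, and $c=c(z_0)$ for some $z_0\in\Sigma$. If $\dim R\ge3$, then $\gamma$ is constant.*

*Proof* All increments of a chain between $p$ and $q$ lie in $R$. Put $x(z)=p+q+\delta z/4$. By Lemma 3.3(c), the following are Moreau decompositions:
$$x(z)-te=\begin{cases}(2-t)p-\big[(t-1)p^c-\delta z/4+q^c\big],&5/4\le t\le2,\\[2pt] \big[p+(1-t)q+\delta z/4\big]-tq^c,&0\le t\le3/4.\end{cases}$$
By (6), the chain of $x(z)$ contains $p$ and $q$, and $z$ is a combination, with decreasing coefficients, of its increments between them. There are at least two such increments. If there are exactly two, their orthogonality shows that the middle idempotent has the form (12). Conversely, any idempotent strictly between $p$ and $q$ has the form (12) for some $z$. It is then the only member of the chain of $x(z)$ strictly between $p$ and $q$.

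Let $U$ be the set of $z$ for which this part of the chain is $p\lessdot c(z)\lessdot q$. It contains the vector $z_0$ belonging to $c$. If $\dim R=2$, there is no room for three orthogonal increments, so $U=\Sigma$.

Let $\dim R\ge3$. By (C), $U$ is open and $\gamma$ is continuous on it. Applying (10) to $u\in N(c(z))$ gives, as $z'\to z$,
$$|\gamma(z')-\gamma(z)|=O\big(|\gamma(z')-\gamma(z)|^2+\|z'-z\|^2\big).$$
So $\gamma$ has derivative zero and is locally constant.

Suppose $U\ne\Sigma$. The largest open spherical cap about $z_0$ in $U$ has a boundary point $z_*\notin U$. As $z\to z_*$ in the cap, $c(z)$ tends to an idempotent $c_*$ of the form (12), and $p<c_*<q$ can be refined. Thus $N(c_*)\cap R$ contains three orthogonal increments. By (10) they are orthogonal to the tangent directions of the cap at $z_*$. These directions span a subspace of codimension two in $R$, a contradiction. □

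Call $x$ *regular* if its chain is maximal. Regular points form an open set by (C), and a dense set because chains can be refined. A *chamber* is the set of all points with a given maximal chain, and a *section* is the span of a maximal chain. The next three lemmas adapt the ideas of sections and roots from Terng's theory of isoparametric submanifolds [14]. We have no smoothness, so we prove what we need directly.

**Lemma 3.5** *Let $A$ be a section of dimension $r$.*

(a) *$A$ is the union of the closures of finitely many chambers that span it. Each $p\in\mathcal P\cap A$ satisfies $A\subset N(p)$, and distinct idempotents of $A$ are at distance at least $\delta$.*

(b) *$K\cap A$ is generated by a basis $d_1,\dots,d_r$ of $A$ with $\sum d_i=e$ and $\langle d_i,d_j\rangle\le0$ for $i\neq j$. The dual basis $d_1^*,\dots,d_r^*$ generates $K^*\cap A$.*

(c) *The idempotents in $A$ are the $2^r$ projections $p_I$ of $e$ onto $\operatorname{span}\{d_i:i\in I\}$, and $p_I$ is a strictly positive combination of these $d_i$.*

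*Proof* (a) If $p$ belongs to a maximal chain spanning $A$, then $A\subset N(p)$. Taking $z=q-p$ in (10) shows that such idempotents are $\delta$-separated. So finitely many chambers span $A$.

The closure of a chamber is $\mathbb Re+\operatorname{cone}(p_1,\dots,p_{r-1})$, and each facet omits one $p_j$. Replacing $p_j=c(z_0)$ by $c(-z_0)$ in Lemma 3.4 gives a chamber spanning $A$ on the other side of this facet. Hence the boundary of the union of the closed chambers lies in finitely many subspaces of codimension two. These do not disconnect $A$, so the union is $A$. By uniqueness of factorizations, every idempotent of $A$ lies in one of these chains.

(b), (c) By (a), $\Pi(A)\subset A$. So $\Pi$ restricts to the projection onto $C:=K\cap A$, the dual of $C$ in $A$ is $K^*\cap A$, and $C$ is wide. It is generated by its finitely many idempotents, hence is polyhedral.

Let $d$ be the nonzero idempotent on an extreme ray of $C$, and choose a chamber in $A$ with $p_1=d$. There the Jacobian of $Q|_A$ is $\sum\lambda_iu_iu_i^T/\|u_i\|^2$. Letting $\lambda\to(1,0,\dots,0)$ in (8) gives $\langle d,a\rangle\langle d,b\rangle\le0$ for complementary pairs of $C$. Take $a$ on another extreme ray and $b$ exposing that ray. Then $\langle d,b\rangle>0$, so $\langle d,a\rangle\le0$.

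Vectors in an open half-space with pairwise nonpositive inner products are linearly independent. Scaling them gives (b). The bijection between faces and idempotents of $C$ gives (c). □

**Lemma 3.6** *Let $x$ be regular with section $A$. For $y$ near $x$, the increments $u_1(y),\dots,u_r(y)$ are Lipschitz gradient maps. The linear map $T_y$ on $A$ defined by $u_i(x)\mapsto u_i(y)$ is an isometry fixing $e$. It maps $\mathcal P\cap A$ onto the set of idempotents in the section $A_y$ of $y$.*

*Proof* By (C), the factorization has constant length and is continuous near $x$. So $u_i(y)=\phi_i^K(y)$ for a smooth $\phi_i$ equal to $1$ near $\lambda_i(x)$ and to $0$ near the other spectral values. This proves the first assertion.

Each $A_y$ contains exactly $2^r$ idempotents, and they are $\delta$-separated. Since $\mathcal P$ is compact, they can be labelled as continuous functions $p_I(y)$ near $x$. For idempotents $p,q\in A_y$ and $p',q'\in A_{y'}$, we have $q\in N(p)$ and $p'\in N(q')$, so (10) gives
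$$\langle p',q'\rangle-\langle p,q\rangle=\langle q,p'-p\rangle+\langle p',q'-q\rangle=O\big(\|p'-p\|^2+\|q'-q\|^2\big).$$
Hence the inner products among the members of the chain of $y$ have derivative zero, and $T_y$ is an isometry. Apply the same estimate to $p_I(y)$ and the members of the chain. The continuous function $g(y)=T_y^{-1}p_I(y)$ then satisfies
$$\|g(y')-g(y)\|=O\big(\|g(y')-g(y)\|^2+\|y'-y\|^2\big),$$
so it is constant. □

An isometry $T:A\to\mathbb R^n$ that fixes $e$ and maps idempotents to idempotents also maps chains to chains. It therefore commutes with every $f^K$, and it maps $K\cap A$ into $K$ and $K^*\cap A$ into $K^*$.

**Lemma 3.7** *For almost every regular $x$, with section $A$, the space $A^\perp$ has an orthonormal basis such that each basis vector $v$ has a nonzero "root" $\alpha\in A\cap e^\perp$ with the following properties.*

(a) *For $p\in\mathcal P\cap A$, we have $v\in N(p)$ if $\alpha\perp p$, and $v\perp N(p)$ otherwise.*

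(b) *Every rotation $\rho_\varphi$ of the plane $\operatorname{span}(\alpha,v)$, extended by the identity, maps $\mathcal P\cap A$ into $\mathcal P$.*

(c) *The reflection of $A$ along $\alpha$ exchanges two generators $d_i,d_k$ and fixes the others.*

*Proof* The Jacobian $\nabla u_j(y)$ is symmetric. It vanishes on $A_y$, because $u_j$ is constant on chambers. Thus $\langle u_i,\partial_hu_j\rangle=0$ almost everywhere, for every direction $h$. For Lipschitz maps the identity
$$\partial_{h'}\langle u_i,\partial_hu_j\rangle-\partial_h\langle u_i,\partial_{h'}u_j\rangle=\langle\partial_{h'}u_i,\partial_hu_j\rangle-\langle\partial_hu_i,\partial_{h'}u_j\rangle$$
holds in the sense of distributions. So the matrices $\nabla u_i$ commute almost everywhere.

Fix such a point $x$ and a common orthonormal eigenbasis of $A^\perp$. For each basis vector $v$ there is $\alpha\in A\cap e^\perp$ with
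$$T_{x+sv}z=z+s\langle\alpha,z\rangle v+o(s)\qquad(z\in A). \tag{13}$$
We have $x+sv=T_{x+sv}(x+O(s))$, where the error term lies in $A$. Pairing with $v$ gives $\langle\alpha,x\rangle=1$, so $\alpha\ne0$.

If $z\in A$ is regular, the increments $T_{x+sv}u_i(z)$ are Lipschitz functions of $T_{x+sv}z$. So $\alpha\perp z$ would make $\alpha$ orthogonal to all $u_i(z)$, which span $A$. Hence
$$A\cap\alpha^\perp\ \text{contains no regular point.} \tag{14}$$

(a) Put $p(s)=T_{x+sv}p$. If $\langle\alpha,p\rangle\neq0$, then (10) and (13) give $v\perp N(p)$. Suppose $\alpha\perp p$, so that $p(s)=p+o(s)$. The function
$$\psi(w):=\tau(w)-\langle p,w\rangle=\max_{q\in\mathcal P}\langle q-p,w\rangle$$
is nonnegative and sublinear, and it vanishes on $F_p-G_p$. Choose a regular $z\in A$ with $\sum_{\lambda_i>0}u_i(z)=p$, and write $T_{x+sv}z=z+h_s$. By Lemma 2.1,
$$\psi(z+h_s)=\langle p(s)-p,z+h_s\rangle\le\langle p(s)-p,h_s\rangle=o(s^2).$$
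After scaling $z$ down, Lemma 3.3(c) gives $p-p^c-z\in F_p-G_p$. By sublinearity, $w:=p-p^c+h_s$ satisfies $\psi(w)=o(s^2)$.

Let $q$ be a member of the chain of $w$ that attains the maximum. By (5),
$$0\le\psi(w)=\langle q-p,h_s\rangle-\|q-p\|^2,$$
so $q-p=O(s)$. The vector $\nu:=w-(q-q^c)=h_s-2(q-p)$ lies in $N(q)$, so $\langle\nu,q-p\rangle=O(|s|^3)$ by (10). Therefore $\psi(w)=\|q-p\|^2+O(|s|^3)$, which forces $q-p=o(s)$. It follows that $\nu/s\to\langle\alpha,z\rangle v$. Now (11) and (14) give $v\in N(p)$.

(b) By (14) and Lemma 3.5(a), $A\cap\alpha^\perp$ is spanned by a facet of a chamber. So there are a maximal chain $(p_i)$ in $A$ and an index $j$ with $\alpha\perp p_i$ exactly when $i\ne j$. By (a), $v$ lies in $N(p_{j-1})\cap N(p_{j+1})$ and is orthogonal to $N(p_j)\supset V_1(p_{j-1})+V_0(p_{j+1})$. Hence $v\in R:=V_0(p_{j-1})\cap V_1(p_{j+1})$, and $\dim R\ge3$.

In Lemma 3.4 the vector $z_0$ is parallel to $\alpha$, so each $\rho_\varphi$ maps this chain to a maximal chain. Apply Lemma 3.6 along the path $\rho_\varphi z$, with $z$ in its chamber. It shows that $A\cap\rho_\varphi^{-1}\mathcal P$ is locally constant in $\varphi$, hence constant.

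(c) The reflection is $\rho_\pi|_A$. It preserves $K\cap A$ and $e$, so it permutes the $d_i$. A permutation matrix that fixes exactly a hyperplane is a transposition. □

Call the points in Lemma 3.7 *good*; they are dense. To a good point we attach a graph on $\{1,\dots,r\}$. The pairs $\{i,k\}$ occurring in (c) are *root edges*, and the pairs with $\langle d_i,d_k\rangle<0$ are *obtuse edges*. An edge may be of both kinds. The decisive step is that two different edges cannot meet if one is a root edge and the other is obtuse.

**Lemma 3.8** *If $\{i,k\}$ is a root edge, then $\langle d_i,d_j\rangle=0$ for every $j\notin\{i,k\}$.*

*Proof* Renumber so that $(i,j,k)=(1,2,3)$. Let $v$ be a corresponding basis vector, put $\omega=\|d_1-d_3\|$, and normalize $\alpha=(d_1-d_3)/\omega$. Then $\langle\alpha,d_1\rangle=\omega/2$, $\langle\alpha,d_2\rangle=0$ and $d_1^*-d_3^*=2\alpha/\omega$. Rotate the complementary pair $(d_1,d_3^*)$ through the angle $2\arctan t$ and multiply by $1+t^2$. We obtain the complementary pair
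$$a(t)=d_1+t^2d_3+\omega tv,\qquad b(t)=d_3^*+t^2d_1^*-\frac{2t}{\omega}v. \tag{15}$$

Take the chain $p_l=p_{\{1,\dots,l\}}$ and a point $y$ of its chamber with $(\lambda_1,\lambda_2,\lambda_3)=(1,0,-1)$. The numbers $c_l=\langle\alpha,p_l\rangle$ are positive for $l=1,2$ and zero for $l\ge3$. We have $\langle\alpha,y\rangle=c_1+c_2\neq0$, and $Q(\rho_\varphi z)=\rho_\varphi Q(z)$ for $z\in A$. So the restriction of $Q$ to $A+\mathbb Rv$ is smooth near $y$, and its derivative $L$ satisfies
$$Lu_l=\lambda_lu_l,\qquad Lv=\ell v,\qquad \ell=\frac{\langle\alpha,Q(y)\rangle}{\langle\alpha,y\rangle}=\frac{c_1-c_2}{2(c_1+c_2)}.$$
The vectors $u_1,\dots,u_l$ and $d_1,\dots,d_l$ have the same span, so $Ld_l\in\lambda_ld_l+\operatorname{span}(d_1,\dots,d_{l-1})$. Thus (8) yields
$$0\ge\langle La(t),b(t)\rangle=(\lambda_1+\lambda_3-2\ell)t^2+O(t^4)=-2\ell t^2+O(t^4),$$
and so $c_1\ge c_2$.

On the other hand, $p_2=\beta_1d_1+\beta_2d_2$ with $\beta_2>0$, and $p_1$ is the projection of $p_2$ onto $\mathbb Rd_1$. Hence
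$$c_1-c_2=\frac{\omega\beta_2}{2\|d_1\|^2}\,\langle d_1,d_2\rangle .$$
So $\langle d_1,d_2\rangle\ge0$, and Lemma 3.5(b) gives equality. □

**Theorem 3.1** *If $K$ is wide, then $(K,e)$ is standard.*

*Proof* The factors of a wide orthogonal product are wide. We may therefore assume that $K$ is not a nontrivial orthogonal product.

We first show that the graph of a good point is connected. Suppose its vertices split into nonempty sets $I,I'$ with no edge between them. Then $p:=p_I=\sum_{i\in I}d_i$ and $p':=p_{I'}=p^c$. Since $K^*\subset K$, we have $G_{p'}\subset F_p$, so $V_0(p')\perp V_0(p)$.

The space $V_0(p)$ contains $d_i^*$ for $i\in I'$. Let $v$ be a basis vector whose root edge $\{i,k\}$ lies in $I'$. Its root is orthogonal to $p$ but not to $p_{I\cup\{i\}}$. By Lemma 3.7(a), $v\in N(p)$ and $v\perp V_1(p_{I\cup\{i\}})\supset V_1(p)$. Thus $v\in V_0(p)$. The same holds with $I$ and $I'$ exchanged, so $\mathbb R^n=V_0(p)\oplus V_0(p')$. By Lemma 3.3(a) both projectors preserve $K$, which makes $K$ a product. This is a contradiction.

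Three cases remain.

**Case 1** Some good point has no root edge. Then $A=\mathbb R^n$. By Lemma 3.5 and connectedness, $K$ is a half-line, which is of type I, or is of type III.

**Case 2** Some good point has both a root edge and an obtuse edge. By Lemma 3.8, an edge adjacent to a root edge is not obtuse, so it is a root edge. If there were two or more edges, connectedness would make every edge a root edge adjacent to another, and none would be obtuse. So $r=2$, and $n\geq3$ because $A^\perp\neq0$. Lemma 3.4 with $p=0$ and $q=e$ now shows that $K$ is circular with axis $e$. Since $\langle d_1,d_2\rangle<0$, it is of type II.

**Case 3** No good point has an obtuse edge. Then $K\cap A=K^*\cap A$ for the section of every good point. By density, $K=K^*$. So $K^*$ is wide too, and each Jacobian $L=\nabla Q(x)$ satisfies $\langle La,b\rangle=0$ for all complementary pairs. By the comparison theorem applied to $\pm L$, the matrix $L$ lies in the Lie algebra of $\operatorname{Aut}K$.

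From $Q(x+te)=Q(x)+tx+t^2e/2$ we get $Le=x$. Hence the orbit of $e$ under $\operatorname{Aut}K$ is open. Automorphisms are isometries of Thompson's metric on $\operatorname{int}K$, so the orbit contains a ball of fixed radius about each of its points. It is therefore also closed in $\operatorname{int}K$, and $K$ is homogeneous.

By the Koecher–Vinberg theorem [3, Theorem III.3.1], $K$ is the cone of squares of a Euclidean Jordan algebra for the given inner product. The algebra is simple because $K$ is not a product. For a Jordan idempotent $c$ with Peirce spaces $V(c,\cdot)$, consider the face $F=K\cap V(c,1)$. We have $e-p_F\in K\cap c^\perp\subset V(c,0)$. Thus $e\in V(c,1)+V(c,0)$, so $e$ operator commutes with every $c$. It is therefore central, hence a positive multiple of the identity. Rescaling the product gives type I. □

## 4 Cone Monotonicity of $f$

It remains to find the $K$-monotone functions of a standard pair. Recall that $f$ is *matrix monotone of order $r$* on $J$ if it preserves the semidefinite order on real symmetric $r\times r$ matrices with spectrum in $J$. For smooth $f$ this holds exactly when all divided-difference matrices $(f[t_i,t_j])_{i,j\le r}$ are positive semidefinite [7]. For $r=1$ it means that $f$ is nondecreasing.

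**Theorem 4.1** *Let $(K,e)$ be standard, let $r$ be the largest order of its factors, and let $f:J\to\mathbb R$ be locally Lipschitz.*

(a) *If all factors are of type I, then $f$ is $K$-monotone if and only if it is matrix monotone of order $r$.*

(b) *Otherwise, $f$ is $K$-monotone if and only if it is concave and matrix monotone of order $r$. It is $K^*$-monotone if and only if it is convex and matrix monotone of order $r$.*

*Proof* The statement about $K^*$ follows from Lemma 3.1(a). It suffices to treat a single factor and smooth $f$. By (4), a $K$-monotone function is nondecreasing. In types II and III we have $K\not\subset K^*$, so $K^*$ is not wide by Lemma 3.3(b). Lemma 3.1(b) then shows that concavity is necessary.

**Case 1** Type I. This is Korányi's case [6], and we recall the argument. At $x=\sum\lambda_ic_i$, with $(c_i)$ a Jordan frame, the Jacobian multiplies the $(i,j)$ Peirce component by $f[\lambda_i,\lambda_j]$; see [13]. If this matrix is a sum of matrices $ww^T$, the Jacobian is the sum of the quadratic representations of the elements $\sum w_ic_i$, so it preserves $K$. Conversely, a simple algebra of rank $r$ contains the real symmetric $r\times r$ matrices as a unital subalgebra.

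**Case 2** Type II. By [19, Theorem 2.3], for $\theta>45^\circ$ a differentiable concave function with positive semidefinite $2\times2$ divided-difference matrices is $\mathcal L_\theta$-monotone.

For necessity, let $x=\lambda_1u_1+\lambda_2u_2$ with $\lambda_1>\lambda_2$, and let $v$ be a unit vector orthogonal to $u_1,u_2$. Then $M=\nabla f^K(x)$ satisfies $Mu_i=f'(\lambda_i)u_i$ and $Mv=f[\lambda_1,\lambda_2]v$. Let $d_1\parallel u_1$ and $d_2$ generate $K\cap\operatorname{span}(u_1,u_2)$, with $d_1+d_2=e$. Use (15) with the index $2$ in place of $3$. By rotational symmetry, $a(t)\in K$ and $b(s)\in K^*$ for all real $s,t$. Hence
$$0\le\langle Ma(t),b(s)\rangle=f'(\lambda_1)s^2-2f[\lambda_1,\lambda_2]st+f'(\lambda_2)t^2+\langle Md_2,d_1^*\rangle s^2t^2 .$$
Letting $(s,t)\to0$ shows that the quadratic part is positive semidefinite.

**Case 3** Type III. The map $x\mapsto x-\Pi(x)$ is piecewise linear with Jacobians $\mathrm{Id}-P_I$, where $P_I$ projects onto $\operatorname{span}\{d_i:i\in I\}$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Applied to the Gram matrix of these $d_i$, this gives $-P_Id_j\in K$ for $j\notin I$. So the map preserves the order, as in [4]. By (3),
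$$f^K(x)=\text{const}+f'(t_1)x+\int_{t_0}^{t_1}\big(-f''(t)\big)\big(x-\Pi(x-te)\big)\,dt .$$
This preserves the order when $f$ is nondecreasing and concave. □

We can now state the classification.

**Theorem 4.2** *Let $K\subset\mathbb R^n$ be a proper cone with unit $e$, and let $f^K$ be defined by (2). The following statements are equivalent.*

(a) *Some locally Lipschitz $K$-monotone function on some open interval is not convex;*
(b) *$K$ is wide;*
(c) *$(K,e)$ is standard;*
(d) *every operator monotone function on $(0,\infty)$ is $K$-monotone.*

*Consequently, a non-affine $K$-monotone function exists if and only if $(K,e)$ or $(K^*,e)$ is standard. For all other pairs, the $K$-monotone functions are exactly the nondecreasing affine ones.*

*Proof* Lemma 3.1 gives (a) ⇒ (b), and Theorem 3.1 gives (b) ⇒ (c). Operator monotone functions on $(0,\infty)$ are concave and matrix monotone of every order, so Theorem 4.1 gives (c) ⇒ (d). For (d) ⇒ (a), take $\sqrt t$. A non-affine function fails to be convex or fails to be concave, so the last assertions follow from Lemma 3.1(a). □

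**Corollary 4.1** *Let $K$ be a proper cone with unit $e$.*

(a) *For any fixed $0<\gamma<1$, the Löwner–Heinz inequality holds, meaning that $t^\gamma$ is $K$-monotone on $(0,\infty)$, if and only if $(K,e)$ is standard.*

(b) *$K$ is symmetric with Jordan identity $e$ if and only if some $K$-monotone function is neither convex nor concave.*

(c) *If $f$ is $K$-monotone, then $f^K$ is monotone.*

*Proof* Part (a) is immediate. In (b), such a function makes both $K$ and $K^*$ wide. Then $K=K^*$, and only type I occurs. For the converse, use $\tan t$, which is operator monotone on $(-\pi/2,\pi/2)$.

In (c), $f$ is nondecreasing, and the affine case is trivial. Otherwise $K$ or $K^*$ is wide. Apply Lemma 3.2 and Theorem 2.1 to that cone, and use (4). □

**Remark 4.1** The function $t_+$ is convex and is not matrix monotone of order two. So $\Pi_K$ preserves $\succeq_K$ exactly when $K^*$ is generated by a basis with pairwise nonpositive inner products. This recovers the theorem of Isac and Németh [4].

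**Example 4.1** Every standard cone, and its dual, is linearly isomorphic to a symmetric cone. So only affine functions are $K$-monotone for the exponential cone, for $p$-order cones with $p\ne2$ and $n\ge3$, and for non-simplicial polyhedral cones. This holds for every inner product and every unit.

Even linear isomorphism with a symmetric cone, together with a spectral factorization, is not sufficient.

**Example 4.2** On real symmetric $r\times r$ matrices with the trace inner product, take $e=\mathrm{Id}$ and
$$K=\{X: X+\gamma\,(\operatorname{tr}X)\,\mathrm{Id}\succeq0\},\qquad\gamma>0,\quad r\ge2 .$$
The diagonal matrices in $K$ form a cone of type III. By orthogonal invariance every $X$ has a spectral factorization, so $f^K$ is monotone for all nondecreasing $f$. For $r=2$ the cone is of type II, and $\sqrt t$ is $K$-monotone. For $r\ge3$, both $K$ and $K^*$ are indecomposable, non-circular, non-polyhedral and not self-dual. Hence only affine functions are $K$-monotone.

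## 5 Conclusions

For the calculus generated by the metric projection, we have determined the locally Lipschitz $K$-monotone functions of every finite-dimensional proper cone and every unit. The dependence on the angle found by Zhou and Chen is an instance of a general law. Outside symmetric cones, non-affine monotone functions are all concave, which requires $K^*\subset K$, or all convex, which requires $K\subset K^*$. Circular cones are themselves exceptional: by Example 4.2, the same change of aperture in rank three or higher destroys every non-affine monotone function.

Our results concern the calculus (2). They do not cover decompositions that are incompatible with the metric projection, or cones in infinite dimensions.
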